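# A Short Proof of Asymptotic Optimality for Pattern Recognition Procedures with Pointwise Consistent Density Estimates

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A short proof is given of Greblicki's theorem: for finitely many classes, density estimates that are weakly or strongly consistent at almost every point yield a procedure whose risk tends to the minimal risk, in probability or almost surely, respectively, and in mean.**

## I. Introduction

The risk of a procedure built from density estimates is usually bounded by the integrated error of those estimates. This method goes back to Van Ryzin [2] and to Wolverton and Wagner [3]; for later forms, see [4, Problem 2.10] and [5]. Glick [6] treated pointwise consistent estimates whose integrals tend to one, and Greblicki [1] removed the condition on the integrals. Greblicki also credits Devroye and Wagner with similar results, in a report [7] that I have not seen.

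The proof in [1] has two stages. Separate weak and strong arguments first show that the decisions converge to the set of optimal ones. Glick's convergence theorem for random functions [8] then gives the convergence of the risk. The passage from decisions to risk remains in use; see, e.g., [9].

This note proves the full theorem without the first stage and without Glick's theorem. The theorem follows from one pointwise inequality and one application each of Tonelli's theorem and Fatou's lemma. The weak and strong versions differ only in the order of an expectation and an upper limit, so a single line gives both.

The ingredients are classical. Inequality (2) below is the standard comparison behind the bounds in [2], [4], and [5], and interchanging expectation and integration is the usual way to prove results of Glick's type (see [10, Ch. 2]). The contribution is the shorter argument assembled from them.

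## II. Learning Procedures and Their Regret

Consider a random pair $(\theta,X)$ consisting of a class in $\Theta=\{1,\dots,M\}$ and an observation in $R^k$. Class $i$ has prior probability $p_i$ and a finite-valued density $f_i$ with respect to a $\sigma$-finite measure $\mu$. Put $g_i=p_if_i$ and $f=\sum_i g_i$, so that $\int f\,d\mu=1$. Under zero-one loss, a measurable decision function $\psi:R^k\to\Theta$ has risk

$$R(\psi)=P\{\psi(X)\ne\theta\}=1-\int g_{\psi(x)}(x)\,d\mu(x).$$

Write $A_x$ for the set of classes at which $g_i(x)$ is largest. The minimal risk $R_0$ is attained by $\psi_0(x)=\min A_x$.

From the first $n$ terms of a sequence of independent copies of $(\theta,X)$, form the class frequencies $p_{in}$ and real-valued estimates $f_{in}(x)$ of $f_i(x)$. The estimates need not be nonnegative or integrable. The empirical decision $\psi_n(x)$ is a class maximizing $g_{in}(x)=p_{in}f_{in}(x)$. As usual, $\psi_n$ is understood to be jointly measurable in $x$ and the sample, which makes $R(\psi_n)$ a random variable. Subject to this, ties may be broken in any way.

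The estimates are *weakly* (*strongly*) *consistent at* $x$ if $f_{in}(x)\to f_i(x)$ in probability (almost surely) for every $i$. Below, convergence of random variables means convergence in probability in the weak case and almost sure convergence in the strong case.

Define the *regret* at $x$ by

$$r_n(x)=g_{\psi_0(x)}(x)-g_{\psi_n(x)}(x).$$

The definitions give

$$R(\psi_n)-R_0=\int r_n\,d\mu,\qquad 0\le r_n\le f. \tag{1}$$

Fix $x$, and let $i=\psi_0(x)$ and $j=\psi_n(x)$. Adding the nonnegative number $g_{jn}(x)-g_{in}(x)$ to the regret, we get

$$r_n(x)\le [g_i(x)-g_{in}(x)]+[g_{jn}(x)-g_j(x)]\le 2\max_{l}|g_{ln}(x)-g_l(x)|. \tag{2}$$

Since $p_{ln}\to p_l$ almost surely by the law of large numbers, it follows that

$$r_n(x)\to0\quad\text{at every point $x$ of consistency.} \tag{3}$$

## III. Pointwise Convergence of Decisions

The first theorem of [1] is not needed for the convergence of the risk. It is included because it follows at once from (3). Let $\rho(i,A_x)$ equal $0$ if $i\in A_x$ and $1$ otherwise.

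*Theorem 1 (Greblicki):* If the estimates are weakly (strongly) consistent at $x$, then $\rho(\psi_n(x),A_x)\to0$ in probability (almost surely).

*Corollary:* At such a point, $P\{\psi_n(x)\in A_x\}\to1$. If, in addition, $A_x$ has a single element, then $\psi_n(x)\to\psi_0(x)$ in probability (almost surely).

*Proof of Theorem 1:* The values of $r_n(x)$ lie in a finite set that depends on neither $n$ nor the sample. Choose $\gamma>0$ below all positive members of that set. Then $\rho(\psi_n(x),A_x)\le r_n(x)/\gamma$, and (3) applies. ■

## IV. Convergence of the Risk

*Theorem 2 (Greblicki):* In the setting of Section II, suppose that the estimates are weakly (strongly) consistent at $\mu$-almost every $x$. Then

$$R(\psi_n)\to R_0\quad\text{in probability (almost surely),} \tag{4}$$

and in either case

$$\lim_{n\to\infty}ER(\psi_n)=R_0. \tag{5}$$

*Remark:* The right side of (2) is never integrated, which is why no condition on $\int f_{in}\,d\mu$ appears. Its integral can be infinite for every $n$, as happens for $f_{in}=f_i+1/n$ when $\mu$ is Lebesgue measure. The regret itself is always bounded by $f$.

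*Proof of Theorem 2:* Let $\Lambda$ stand for $\limsup_n E$ in the weak case and for $E\limsup_n$ in the strong case. For random variables $Z_n$ with values in a fixed bounded interval $[0,c]$,

$$Z_n\to0\quad\text{if and only if}\quad\Lambda Z_n=0. \tag{6}$$

In the weak case, this holds because $\varepsilon P\{Z_n>\varepsilon\}\le EZ_n\le\varepsilon+cP\{Z_n>\varepsilon\}$ for all $\varepsilon>0$. In the strong case, it holds because the nonnegative variable $\limsup_n Z_n$ vanishes almost surely exactly when its mean is zero.

By Tonelli's theorem, $E$ commutes with the $\mu$-integral of a nonnegative function. By Fatou's lemma applied to $f-h_n$, we have $\limsup_n\int h_n\,d\mu\le\int\limsup_n h_n\,d\mu$ whenever $0\le h_n\le f$. This covers both $h_n=Er_n$ and $h_n=r_n$. Hence, for either order of the two operations in $\Lambda$, (1) gives

$$\Lambda\,[R(\psi_n)-R_0]=\Lambda\int r_n\,d\mu\le\int\Lambda r_n\,d\mu=0.$$

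The last integrand vanishes almost everywhere by (3) and (6), with $c=f(x)$.

Now (6), with $c=1$, gives (4). In both cases (4) implies convergence in probability, so the weak form of (6) gives (5). ■

## V. Conclusion

The proof of Theorem 2 uses only (1) and (3). It therefore also supplies the extension to other losses that is mentioned without proof in [1].

Let $0\le L(a,j)\le1$ be a measurable loss on any measurable space of actions. Every finite real loss matrix can be shifted and rescaled to this range. Assume that $\psi_0$ and $\psi_n$, measurable as before, minimize $\sum_jL(a,j)g_j(x)$ and $\sum_jL(a,j)g_{jn}(x)$, respectively. Put $d_j=L(\psi_n,j)-L(\psi_0,j)$ and $r_n=\sum_jd_jg_j$. Since $|d_j|\le1$, (1) still holds. Since also $\sum_jd_jg_{jn}\le0$,

$$r_n\le\sum_jd_j(g_j-g_{jn})\le\sum_j|g_j-g_{jn}|,$$

which gives (3). Theorem 2 follows with the same proof.

In this generality the route through Theorem 1 is unavailable, because that theorem can fail. Take $M=2$, actions $a\in[0,1]$, the loss $L(a,j)=(a-j+1)^2$, exact estimates $f_{in}=f_1=f_2$, and an irrational $p_2$. Wherever $f(x)>0$, the empirical action is the rational number $p_{2n}$, while the only optimal action is $p_2$. The decision there is never optimal, yet the risk converges to $R_0$.
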